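# A Short Convergence Proof for a Modified Projected Gradient Algorithm in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai, Hoang and Lara proved that their adaptive projected gradient algorithm MPG-NGD converges to a stationary point, and stops within $O(1/\varepsilon^2)$ iterations, when the objective is quasiconvex, has a Lipschitz gradient and attains its minimum on a closed convex subset of $\mathbb{R}^n$. We give a short, self-contained proof of this theorem with the same hypotheses and the same iteration bound. A count shows that the stepsize is reduced only finitely often. One energy inequality then gives boundedness of the iterates, their convergence and stationarity of the limit. The same inequality yields the rates for convex and strongly convex objectives. With one more estimate, the proof also shows that the earlier algorithm PG-NGD converges under the same hypotheses, which those authors left open.

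**Keywords:** Quasiconvex programming, Projected gradient method, Adaptive stepsize, Lyapunov function

**Mathematics Subject Classification:** 90C26; 90C30.

## 1 Introduction

Let $C\subseteq\mathbb{R}^n$ be closed and convex, and let $f$ be continuously differentiable on $C$. We study the problem

$$\min\{f(x): x\in C\} \tag{P}$$

under the following standing hypothesis.

**Assumption 1.** *The set $X^*$ of minimizers of (P) is nonempty. The minimum value is denoted by $f^*$.*

A point $\bar x\in C$ is *stationary* for (P) when $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in C$. The projected gradient method looks for such a point by iterating

$$x^{k+1}=P_C\big(x^k-\lambda_k\nabla f(x^k)\big), \tag{1}$$

where $P_C$ is the Euclidean projection onto $C$ and $\lambda_k>0$.

For line search stepsizes, convergence of the whole sequence is classical. See Burachik et al. [3] and Iusem [6] for convex objectives, and Kiwiel and Murty [7] and Wang and Xiu [10] for quasiconvex ones.

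Several recent rules avoid the line search. The algorithm GDA of Thang and Hai [9] uses non-increasing stepsizes, while PG-NGD of Hoai, Vinh and Chung [5] also lets them grow. Hoai, Hoang and Lara [4] introduced a variant of the latter, MPG-NGD, and analyzed it under Assumption 1 and the next condition.

**Assumption 2.** *The function $f$ is quasiconvex on $C$, and $\nabla f$ is Lipschitz continuous on $C$ with constant $L>0$.*

Their main result [4, Theorem 4.3] has three parts: the objective values eventually decrease, the iterates converge to a stationary point, and the stopping test is met within $O(1/\varepsilon^2)$ iterations. The proof first establishes convergence of the stepsizes by splitting the increments of $\ln\lambda_k$ into two series. It deduces by contradiction that the stepsize is reduced only finitely often. It then shows that two further series converge, examines the cluster points, and applies a convergence theorem for quasi-Fejér sequences. The shortest related argument we know, [9, Theorem 1], concerns GDA. It also uses two convergent series, a separate study of cluster points and a cited lemma on perturbed monotone sequences.

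We prove the same theorem without these steps. We count the stepsize reductions directly. After the last one, the stepsizes are non-decreasing, and so the energy

$$E_k(z)=\frac{\|x^k-z\|^2}{2\lambda_k}+\frac{f(x^k)-f(z)}{\delta},$$

with a suitable $\delta>0$, satisfies

$$E_{k+1}(z)\le E_k(z)+\langle\nabla f(x^k),z-x^k\rangle\qquad\forall\,z\in C.$$

There is no error term to sum. Choosing $z$ to be a minimizer gives boundedness, choosing a cluster point gives convergence, and letting $k\to\infty$ with $z$ arbitrary gives stationarity.

The ingredients have precedents. Yagishita and Ito [11, inequality (10)] use a geometric count of unsuccessful iterations for a monotone stepsize rule. Applying quasiconvexity first at a minimizer and then at a cluster point is the idea of [7], also used in [4, 9]. Adding objective values to a squared distance is a standard Lyapunov device, used for instance in [8] for convex problems. As far as we recall, estimates of this type for Armijo stepsizes already appear in [10]. Our energy can also be seen as an explicit form of the tail sum used to prove the quasi-Fejér theorem. Our contribution is the short proof obtained from the count and the weight $1/\lambda_k$, together with its extension to PG-NGD, which answers the question in [4, Remark 2].

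Section 2 proves the three textbook inequalities that we need. Section 3 contains the proof of the main theorem and the convergence rates. Section 4 treats PG-NGD, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** The function $f$ is called

(i) *quasiconvex* on $C$ if $f(x+t(y-x))\le\max\{f(x),f(y)\}$ for all $x,y\in C$ and $t\in[0,1]$;

(ii) *pseudoconvex* on $C$ if, for $x,y\in C$, the inequality $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$;

(iii) *$\sigma$-strongly convex* on $C$, where $\sigma>0$, if

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\sigma2\|y-x\|^2\qquad\forall\,x,y\in C,$$

and *convex* on $C$ if this holds with $\sigma=0$.

The following facts are standard [1, 2]. We include their proofs.

**Lemma 2.1.** *Let $x,z\in C$, $\lambda>0$ and $y=P_C(x-\lambda\nabla f(x))$. Then*

$$\frac{\|y-z\|^2-\|x-z\|^2+\|y-x\|^2}{2\lambda}\le\langle\nabla f(x),z-y\rangle. \tag{2}$$

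*Proof.* The squared distance to $x-\lambda\nabla f(x)$ is minimal on $C$ at $y$. Its derivative at $y$ in the direction $z-y$ is therefore nonnegative, that is, $\langle y-x+\lambda\nabla f(x),z-y\rangle\ge0$. This is (2), since the numerator there equals $2\langle y-x,y-z\rangle$. □

**Lemma 2.2.** *Under Assumption 2, for all $x,y\in C$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2, \tag{3}$$

$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0. \tag{4}$$

*Proof.* Let $\varphi(t)=f(x+t(y-x))$ for $t\in[0,1]$. Integrating $\varphi'(t)-\varphi'(0)\le Lt\|y-x\|^2$ gives (3). If $f(y)\le f(x)$, then $\varphi\le\varphi(0)$ on $[0,1]$ by quasiconvexity, so $\varphi'(0)\le0$. □

## 3 Convergence of MPG-NGD for quasiconvex programming over a closed convex set

We begin by stating the algorithm.

---

**Algorithm 1 (MPG-NGD) [4]**

**Step 0.** The data are $x^0\in C$, $\lambda_0>0$, $0<\eta_1<\eta_0<1$, a tolerance $\varepsilon>0$ and a summable sequence $\{\varepsilon_k\}_{k\ge0}$ of positive numbers. Obtain $x^1$ from (1) and put $k=1$.

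**Step 1.** Let $R_k=f(x^k)-f(x^{k-1})-\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle$. **If**

$$R_k>\frac{\eta_0}{\lambda_{k-1}}\|x^k-x^{k-1}\|^2, \tag{5}$$

**then** $\lambda_k=\eta_1\|x^k-x^{k-1}\|^2/R_k$, **else** $\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1}$.

**Step 2.** Obtain $x^{k+1}$ from (1).

**Step 3.** Stop if $\|x^{k+1}-x^k\|/\lambda_k<\varepsilon$. Otherwise increase $k$ by one and go to Step 1.

---

As usual, $\{x^k\}$ and $\{\lambda_k\}$ denote the infinite sequences obtained by ignoring the stopping test. They do not depend on $\varepsilon$. We call an index $k$ a *cut* if (5) holds.

**Lemma 3.1.** *Under Assumption 2, Algorithm 1 has finitely many cuts. If $\tilde k\ge1$ is any index with no cut after it, then $\{\lambda_k\}_{k\ge\tilde k}$ increases to a limit $\lambda^*\in(0,+\infty)$.*

*Proof.* Put $q=\eta_1/\eta_0<1$ and $\Lambda=\lambda_0\prod_{j\ge0}(1+\varepsilon_j)<+\infty$. At a cut, $R_k>0$ and hence $x^k\neq x^{k-1}$, so (3) and (5) give

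$$\frac{2\eta_1}{L}\le\lambda_k<q\lambda_{k-1}. \tag{6}$$

At any other index the stepsize is multiplied by $1+\varepsilon_{k-1}$. Thus $0<\lambda_k\le\Lambda$ for all $k$, and at the $m$-th cut we have $2\eta_1/L\le\lambda_k\le\Lambda q^m$. This bounds $m$. From $\tilde k$ on, the stepsizes increase and stay below $\Lambda$. □

Fix such an index $\tilde k$, put $\delta=1-\eta_0$, and define

$$a_k=\langle\nabla f(x^k),x^k-x^{k+1}\rangle,\qquad E_k(z)=\frac{\|x^k-z\|^2}{2\lambda_k}+\frac{f(x^k)-f(z)}{\delta}.$$

**Lemma 3.2.** *Under Assumption 2, for all $k\ge\tilde k$ and $z\in C$,*

$$\frac{\|x^{k+1}-x^k\|^2}{\lambda_k}\le a_k\le\frac{f(x^k)-f(x^{k+1})}{\delta}, \tag{7}$$

$$E_{k+1}(z)\le E_k(z)+\langle\nabla f(x^k),z-x^k\rangle. \tag{8}$$

*Proof.* The first inequality in (7) is (2) with $x=z=x^k$. Since $k+1$ is not a cut,

$$f(x^{k+1})-f(x^k)+a_k\le\frac{\eta_0}{\lambda_k}\|x^{k+1}-x^k\|^2\le\eta_0a_k, \tag{9}$$

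which gives the second. Using $\lambda_{k+1}\ge\lambda_k$, and then (2) and (7), we obtain

$$\begin{aligned}
E_{k+1}(z)-E_k(z)&\le\frac{\|x^{k+1}-z\|^2-\|x^k-z\|^2}{2\lambda_k}+\frac{f(x^{k+1})-f(x^k)}{\delta}\\
&\le\langle\nabla f(x^k),z-x^{k+1}\rangle-a_k=\langle\nabla f(x^k),z-x^k\rangle.\qquad\square
\end{aligned}$$

We can now prove [4, Theorem 4.3].

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by Algorithm 1. Then*

*(i) $\{f(x^k)\}_{k\ge\tilde k}$ is non-increasing and has a limit $\tilde f\ge f^*$;*

*(ii) $\{x^k\}$ converges to a stationary point of (P);*

*(iii) the algorithm stops within $O(1/\varepsilon^2)$ iterations, namely at an index not exceeding*

$$\tilde k+\frac{f(x^{\tilde k})-\tilde f}{\delta\lambda_{\tilde k}\,\varepsilon^2}.$$

*Proof.* (i): This follows from (7) and $f\ge f^*$ on $C$.

(ii): Suppose that $z\in C$ and $f(z)\le\tilde f$. Then $f(z)\le f(x^k)$ for all $k\ge\tilde k$. By (4), (8) and the definition of $E_k$,

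$$E_{k+1}(z)\le E_k(z)\quad\text{and}\quad\|x^k-z\|^2\le2\lambda^*E_k(z)\qquad\forall\,k\ge\tilde k. \tag{10}$$

Taking $z\in X^*$ in (10) shows that $\{x^k\}$ is bounded. Hence a subsequence converges to some $\bar x\in C$, and $f(\bar x)=\tilde f$ by continuity.

We may therefore take $z=\bar x$ in (10). The sequence $\{E_k(\bar x)\}_{k\ge\tilde k}$ is non-increasing, and it tends to $0$ along the subsequence because $\lambda_k\to\lambda^*>0$. So $E_k(\bar x)\to0$, and $x^k\to\bar x$.

Finally, let $z\in C$ be arbitrary. Since $x^k\to\bar x$ and $\lambda_k\to\lambda^*$, the sequence $\{E_k(z)\}$ has a finite limit. Letting $k\to\infty$ in (8) gives $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$.

(iii): If the stopping test fails at $k\ge\tilde k$, then (7) gives

$$f(x^k)-f(x^{k+1})\ge\delta\lambda_k\varepsilon^2\ge\delta\lambda_{\tilde k}\varepsilon^2.$$

The total decrease from $\tilde k$ on is $f(x^{\tilde k})-\tilde f$. Hence there are at most $(f(x^{\tilde k})-\tilde f)/(\delta\lambda_{\tilde k}\varepsilon^2)$ such failures. □

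**Remark 1.** The bound in (iii) is the one obtained in [4]. As there, its constants depend on the trajectory through $\tilde k$, but not on $\varepsilon$.

The main theorem is now proved. We next recover [4, Corollary 4.4 and Theorem 4.5]. The first follows from Theorem 3.3(ii) and Definition 2.1(ii).

**Corollary 3.4.** *If Assumptions 1 and 2 hold and $f$ is pseudoconvex, then the iterates of Algorithm 1 converge to a minimizer of (P).*

The rates follow from (8). In [4], linear convergence is proved for $\eta_0\le\frac12$. The first estimate in (ii) below holds for every $\eta_0\in(0,1)$.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, let $f$ be convex, and let $x^*\in X^*$ be the limit of the iterates of Algorithm 1. Write $E_k=E_k(x^*)$. For every $k\ge\tilde k$:*

*(i) $f(x^k)-f^*\le E_{\tilde k}/(k-\tilde k+1)$.*

*(ii) If $f$ is $\sigma$-strongly convex and $\theta=\min\{\delta,\sigma\lambda_{\tilde k}\}\in(0,1)$, then*

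$$\|x^k-x^*\|^2\le2\lambda^*E_{\tilde k}\,(1-\theta)^{k-\tilde k}.$$

*If in addition $\eta_0\le\frac12$, then $\|x^{k+1}-x^*\|^2\le(1-\sigma\lambda_{\tilde k})\|x^k-x^*\|^2$.*

*Proof.* By Definition 2.1(iii), with $\sigma=0$ in case (i),

$$\langle\nabla f(x^k),x^*-x^k\rangle\le-\big(f(x^k)-f^*\big)-\frac\sigma2\|x^k-x^*\|^2. \tag{11}$$

(i): By (8) and (11), $f(x^j)-f^*\le E_j-E_{j+1}$ for $j\ge\tilde k$. Sum over $j=\tilde k,\dots,k$, and use $f(x^j)\ge f(x^k)$ and $E_{k+1}\ge0$.

(ii): The right side of (11) is at most $-\theta E_k$. Hence (8) gives $E_{k+1}\le(1-\theta)E_k$, and (10) gives the first estimate.

If $\eta_0\le\frac12$, then (9) yields $a_k\le f(x^k)-f^*+\|x^{k+1}-x^k\|^2/(2\lambda_k)$. Combining this with (2) and (11),

$$\frac{\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2}{2\lambda_k}\le f(x^k)-f^*+\langle\nabla f(x^k),x^*-x^k\rangle\le-\frac\sigma2\|x^k-x^*\|^2.$$

The second estimate follows because $\lambda_k\ge\lambda_{\tilde k}$. □

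## 4 Convergence of PG-NGD for quasiconvex programming over a closed convex set

This section is not needed for the results above. It shows that the same proof applies to the unmodified method, in the form given in [4, Algorithm 1].

---

**Algorithm 2 (PG-NGD) [5]**

Run Algorithm 1 with Step 1 replaced by the following.

**Step 1.** **If** $\|\nabla f(x^k)-\nabla f(x^{k-1})\|>\dfrac{\eta_0}{\lambda_{k-1}}\|x^k-x^{k-1}\|$,

**then** $\lambda_k=\dfrac{\eta_1\|x^k-x^{k-1}\|}{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}$, **else** $\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1}$.

---

A cut is now an index at which this new test holds. Under Assumption 2, the inequalities (6) remain true with $\eta_1/L$ in place of $2\eta_1/L$. So Lemma 3.1 holds with the same proof, and it defines $\tilde k$ and $\lambda^*$ for Algorithm 2.

It is shown in [4, Lemma 3.3] that the objective values eventually decrease. We start from the same sign observation, and quantify the decrease by comparing $x^{k+1}$ with an intermediate point of the step.

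**Theorem 4.1.** *Under Assumptions 1 and 2, all conclusions of Theorem 3.3 hold for Algorithm 2, with $\delta=1/(2+2L\lambda^*)$. In particular, its iterates converge to a stationary point of (P).*

*Proof.* The proofs of (8) and Theorem 3.3 use the stepsize rule only through Lemma 3.1 and (7). The first inequality in (7) holds for every positive stepsize. It therefore suffices to prove that $\delta a_k\le f(x^k)-f(x^{k+1})$ for $k\ge\tilde k$.

Put $d=x^{k+1}-x^k$. The claim is trivial if $d=0$, so assume that $0<\|d\|^2\le\lambda_ka_k$. Since $k+1$ is not a cut, the Cauchy–Schwarz inequality gives

$$\langle\nabla f(x^{k+1}),d\rangle\le-a_k+\frac{\eta_0}{\lambda_k}\|d\|^2\le-(1-\eta_0)a_k<0.$$

Let $t=1/(1+L\lambda^*)\in(0,1)$ and $y=x^k+td\in C$. Then

$$\langle\nabla f(x^{k+1}),y-x^{k+1}\rangle=-(1-t)\langle\nabla f(x^{k+1}),d\rangle>0,$$

so $f(x^{k+1})<f(y)$ by (4). Using (3), $\|d\|^2\le\lambda^*a_k$ and $L\lambda^*t<1$, we conclude that

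$$f(x^{k+1})<f(y)\le f(x^k)-ta_k+\frac{L\lambda^*t^2}{2}a_k\le f(x^k)-\frac t2a_k=f(x^k)-\delta a_k.\qquad\square$$

## 5 Conclusion

Under Assumptions 1 and 2, the convergence theorem for MPG-NGD follows from a count of the stepsize reductions, the descent estimate (7) and the energy inequality (8). The last of these also gives the rates for convex and strongly convex objectives. PG-NGD satisfies (7) with a different constant, so it converges under the same two assumptions.
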